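# A short proof that isotonic calibration estimates the optimal classification error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error tells us how much room for improvement a classification task has left. Ushio, Ishida and Sugiyama proved that it can be estimated from soft labels distorted by an unknown increasing function, by calibrating them with isotonic regression and applying a plug-in formula. Their proof rests on a risk bound for isotonic regression, obtained by metric entropy, chaining and localization. We prove the same theorem, with an explicit constant, without any such risk bound. Expanding one square shows that the estimate equals the smallest training error of a threshold classifier. Hoeffding's inequality and a union bound over the $n+1$ thresholds then finish the proof. The same identity improves the rate from $n^{-1/3}$ to the optimal $n^{-1/2}$, and it handles noisy soft labels under a weaker condition on the distortion.

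## 1 Introduction

When progress on a benchmark slows down, we would like to know whether the models or the data are responsible. In classification, the limit imposed by the data is the *Bayes error*, the smallest error rate of any classifier.

Estimators of this quantity differ in the data they need. Classical ones use instances together with their class labels (Fukunaga & Hostetler, 1975; Noshad et al., 2019). Ishida et al. (2023) used only *soft labels*, i.e., the posterior probabilities of the positive class. Their estimator never sees an instance, but soft labels collected from annotators are seldom the true posteriors.

Ushio et al. (2026a) addressed this problem with *isotonic calibration* (Zadrozny & Elkan, 2002). Their main theorem says that if $n$ corrupted soft labels are in the right order and each comes with one hard label, the calibrated estimate has error $O(n^{-1/3})$ with high probability. However, the proof is long. It first shows that the whole vector of clean soft labels is recovered in mean square, which is more than we need in order to estimate one number.

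**Contribution of this paper** We revisit this theorem in two ways.

First, we give an elementary proof of it at full strength (Section 2). The complete argument is Appendix B.1, and the only result it quotes is Hoeffding's inequality. Its starting point is the classical link between isotonic regression and optimal thresholds, which we credit in Appendix A and prove from scratch in the form we need.

Second, we show that the shorter argument gives more (Section 3). It yields the rate $n^{-1/2}$, which no estimator can improve. It also covers the noisy version of the theorem, including a distortion that Ushio et al. (2026a) studied only experimentally.

## 2 Elementary analysis of the isotonic estimator

We fix the setting, and then state the theorem and the identity behind our proof.

### 2.1 Preliminaries

**Formulation and notations** Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. draws from a distribution $\mathbb P$ on $\mathcal X\times\{0,1\}$. Write $\eta(x)=\mathbb P(y=1\mid x)$, and call $\eta_i=\eta(x_i)$ the clean soft label of $x_i$. With $\phi(z)=\min\{z,1-z\}$, the Bayes error and its plug-in version for a vector $\boldsymbol v\in[0,1]^n$ are

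$$
\mathrm{Err}^*=\mathbb E[\phi(\eta(x))],\qquad \widehat{\mathrm{Err}}(\boldsymbol v)=\frac1n\sum_{i=1}^n\phi(v_i).
$$

We write $\mathbb 1[\cdot]$ for an indicator and $\|\cdot\|$ for the Euclidean norm.

**Isotonic calibration** We observe only the pairs $(\tilde\eta_i,y_i)$, where $\tilde\eta_i$ is a corrupted soft label. Sort them so that $\tilde\eta_{(1)}\le\dots\le\tilde\eta_{(n)}$, breaking ties by index; Remark 1 treats other conventions. Put

$$
\boldsymbol y=(y_{(1)},\dots,y_{(n)}),\qquad \boldsymbol\eta=(\eta_{(1)},\dots,\eta_{(n)}).
$$

The vector $\boldsymbol u$ of calibrated soft labels minimizes $\|\boldsymbol y-\boldsymbol u\|^2$ subject to $0\le u_1\le\dots\le u_n\le1$. The estimator of Ushio et al. (2026a) is $\widehat{\mathrm{Err}}(\boldsymbol u)$.

**Hoeffding's inequality** Let $\bar Z$ be the average of $n$ independent random variables, each confined to an interval of length $b>0$. For $t>0$, each of the events $\bar Z-\mathbb E\bar Z\ge bt$ and $\bar Z-\mathbb E\bar Z\le-bt$ has probability at most $e^{-2nt^2}$ (Hoeffding, 1963, Theorem 2).

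### 2.2 Main results

The following is the main theorem of Ushio et al. (2026a, Section 3.3), with their unspecified constant replaced by $2$. Appendix B contains the proofs for this section.

**Theorem 1.** *Let $f$ be an increasing function on $[0,1]$, and let $\tilde\eta_i=f(\eta_i)$ almost surely. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\bigl|\widehat{\mathrm{Err}}(\boldsymbol u)-\mathrm{Err}^*\bigr|\le 2\left(\frac1{n^{1/3}}+\sqrt{\frac{\log(1/\delta)}{n}}\right).
$$

As in the original proof, "increasing" is meant strictly. A constant $f$ would erase the order of the soft labels.

**The estimate is a training error** For $k\in\{0,\dots,n\}$ and $\boldsymbol v\in[0,1]^n$, define

$$
L_k(\boldsymbol v)=\frac1n\Bigl(\sum_{i\le k}v_i+\sum_{i>k}(1-v_i)\Bigr).
$$

Thus $L_k(\boldsymbol y)$ is the training error of the rule that assigns class $0$ to the first $k$ sorted points and class $1$ to the others.

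**Lemma 1.** *For every $\boldsymbol y\in\{0,1\}^n$, we have $\widehat{\mathrm{Err}}(\boldsymbol u)=\min_{0\le k\le n}L_k(\boldsymbol y)$.*

**Example 1.** For $\boldsymbol y=(0,1,0,0,1,1,0,1)$, the fit is $\boldsymbol u=(0,\frac13,\frac13,\frac13,\frac23,\frac23,\frac23,1)$, so $\widehat{\mathrm{Err}}(\boldsymbol u)=2/8$. The nine threshold rules make $4,3,4,3,2,3,4,3,4$ mistakes, and the best of them also has error $2/8$.

Lemma 1 removes isotonic regression from the problem. What remains is a minimum of $n+1$ averages, each of which concentrates around its mean.

**Comparison with the original proof** Ushio et al. (2026a, Appendix C) bound $\|\boldsymbol u-\boldsymbol\eta\|$. To do so, they convert the bracketing entropy of monotone functions into covering numbers for monotone sequences. They then apply Dudley's chaining, a concentration inequality for convex Lipschitz functions, and the localization argument of Bellec (2018). Our proof needs none of these steps, because it never bounds $\|\boldsymbol u-\boldsymbol\eta\|$.

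**Averaged hard labels** The same paper proves a separate theorem on the bias of an uncalibrated estimator (Ushio et al., 2026a, Section 2.2). It also has a short proof, which we include for completeness.

**Proposition 1.** *Let $\widehat\eta_i$ be the average of $m$ labels that are independent $\mathrm{Bernoulli}(\eta_i)$ variables given $x_i$, and let $\widehat{\boldsymbol\eta}=(\widehat\eta_1,\dots,\widehat\eta_n)$. Reading division by zero as $+\infty$, we have*

$$
0\le \mathrm{Err}^*-\mathbb E\bigl[\widehat{\mathrm{Err}}(\widehat{\boldsymbol\eta})\bigr]\le\mathbb E\left[\min\left\{\frac{\eta(x)(1-\eta(x))}{m\,|2\eta(x)-1|},\ \frac1{2\sqrt m}\right\}\right].
$$

The original statement has the larger quantity $\sqrt{\pi/(2m)}$ in place of $1/(2\sqrt m)$.

## 3 Optimal rate and noisy soft labels

This section draws further consequences from Lemma 1. None of them is needed for Theorem 1.

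### 3.1 Preliminaries

We now let the corruption be random, provided that it does not reveal the hard label.

**Assumption 1.** The triples $(x_i,\tilde\eta_i,y_i)$ are independent, and $\mathbb P(y_i=1\mid x_i,\tilde\eta_i)=\eta_i$.

This holds automatically in Theorem 1. It is implicit in the noisy setting of Ushio et al. (2026a), whose proof treats the sorted hard labels as independent $\mathrm{Bernoulli}(\eta_{(i)})$ variables. Some such condition is necessary: if $\eta\equiv\frac12$ and $\tilde\eta_i=\frac12+\sigma(2y_i-1)$, the estimate is $0$ however small $\sigma>0$ is.

We measure the corruption by the excess error of thresholding the corrupted soft labels at a level $\tau$:

$$
\Delta(\tau)=\frac1n\sum_{i=1}^n\mathbb P\bigl(y_i\ne\mathbb 1[\tilde\eta_i>\tau]\bigr)-\mathrm{Err}^*.
$$

### 3.2 Theoretical guarantees

The next theorem makes no monotonicity assumption. The results of this section are proved in Appendix C.

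**Theorem 2.** *Under Assumption 1, fix $\tau\in\mathbb R$ and $\delta\in(0,1)$, and let $r=\sqrt{\log(4/\delta)/(2n)}$. With probability at least $1-\delta$,*

$$
-\tfrac52r\le\widehat{\mathrm{Err}}(\boldsymbol u)-\mathrm{Err}^*\le\Delta(\tau)+r.
$$

**Order-preserving corruption** If $\tilde\eta_i=f(\eta_i)$ with $f$ increasing, thresholding at $f(1/2)$ is the Bayes rule. The term $n^{-1/3}$ therefore disappears.

**Corollary 1.** *In the setting of Theorem 1, with probability at least $1-\delta$,*

$$
\bigl|\widehat{\mathrm{Err}}(\boldsymbol u)-\mathrm{Err}^*\bigr|\le\frac52\sqrt{\frac{\log(4/\delta)}{2n}}.
$$

The dependence on $n$ is now optimal.

**Proposition 2.** *For every $n$ and every estimator $T$ computed from $(\tilde\eta_i,y_i)_{i=1}^n$, there are $\mathbb P$ and $f$ as in Theorem 1 for which $|T-\mathrm{Err}^*|\ge1/(8\sqrt n)$ with probability at least $1/3$.*

**Noisy corruption** Additive noise matters only when it carries a soft label across $f(1/2)$.

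**Corollary 2.** *Under Assumption 1, let $\tilde\eta_i=f(\eta_i)+\epsilon_i$ with $\mathbb E[\epsilon_i^2]\le\sigma^2$. Suppose that $f$ is increasing and that, for some $c>0$,*

$$
|f(p)-f(\tfrac12)|\ge c\,|p-\tfrac12|\quad\text{for all }p\in[0,1].\tag{1}
$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\bigl|\widehat{\mathrm{Err}}(\boldsymbol u)-\mathrm{Err}^*\bigr|\le\frac{2\sigma}{c}+\frac52\sqrt{\frac{\log(4/\delta)}{2n}}.
$$

Ushio et al. (2026a) assume $f'\ge c$ everywhere and state the bound $C'\bigl(\sigma+n^{-1/3}+\sqrt{\log(1/\delta)/n}\bigr)$. Their condition implies (1) by the mean value theorem, so Corollary 2 gives their bound with $C'=\max\{2/c,5/2\}$. They left open what happens when $f'$ can be arbitrarily small. Condition (1) permits this away from $1/2$.

**Example 2.** Their experiment on this question (Ushio et al., 2026a, Appendix D.2) uses

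$$
f(p)=\frac{p^{5/2}}{p^{5/2}+(1-p)^{5/2}},
$$

whose derivative vanishes at $0$ and $1$. Each $\tilde\eta_i$ is an average of $m$ draws from $\mathrm{Bernoulli}(f(\eta_i))$, so we may take $\sigma=1/(2\sqrt m)$. Since $f$ multiplies the log-odds by $5/2$, it moves no point closer to $1/2$, and (1) holds with $c=1$. The noise term in Corollary 2 is then $1/\sqrt m$.

## 4 Conclusion and discussion

In Section 2, we identified the isotonic estimate of the Bayes error with the best training error among thresholds. This reduced the theorem of Ushio et al. (2026a) to Hoeffding's inequality. In Section 3, the same identity gave the optimal rate and a guarantee for a wider class of noisy corruptions.

Our argument does not recover their mean-square bound on the calibrated soft labels, which is an intermediate result of separate interest. A natural next question is whether the threshold viewpoint also simplifies the estimation of the optimal balanced error rate and AUC (Ushio et al., 2026b).

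## A Related work

Earlier work relevant to this paper falls into two groups, according to whether it treats the isotonic fit as an estimate of probabilities or as a family of decision rules.

In the first group, Menon et al. (2012) used isotonic regression to recover class probabilities from a correct ranking. Zhang (2002) and Bellec (2018), among others, bounded the risk of the fitted vector. The estimator we study, Theorem 1 and its noisy extension are due to Ushio et al. (2026a), and their proof of Theorem 1 is the only earlier one that we know of. Their subsequent work on other metrics (Ushio et al., 2026b) also proceeds by recovering the clean soft labels and plugging them in.

In the second group, the isotonic fit is known to be optimal for many losses at once (Barlow et al., 1972, Theorem 1.10; Brümmer & du Preez, 2013). Jordan et al. (2019) characterize its superlevel sets as optimal thresholds. Fawcett & Niculescu-Mizil (2007) identify it with the ROC convex hull, and Brümmer & de Villiers (2013) use this connection to compute minimum detection costs. Lemma 1 is a form of this known fact, combined with the fact that the fit averages the labels on each of its level sets, so we do not claim it as new. Related reductions to thresholds and intervals have given out-of-sample guarantees for isotonic regression in omniprediction (Hu et al., 2024) and calibration (Rossellini et al., 2025).

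The probabilistic half of our proof is the textbook analysis of empirical risk minimization over a finite class (Devroye et al., 1996, Chapter 8). Our contribution is to observe that these two ingredients suffice for Theorem 1, and to derive the stronger statements of Section 3 from them.

## B Supplementary for Section 2

### B.1 Proof of Theorem 1

For $\boldsymbol v\in[0,1]^n$, let $k(\boldsymbol v)$ be the number of coordinates with $v_i\le1/2$. The $i$-th summand of $L_k(\boldsymbol v)$ is $v_i$ or $1-v_i$. If $\boldsymbol v$ is non-decreasing and $k=k(\boldsymbol v)$, it is always the smaller of the two. Hence

$$
L_k(\boldsymbol v)\ge\widehat{\mathrm{Err}}(\boldsymbol v)\ \text{ for all }k,\quad\text{with equality at }k=k(\boldsymbol v)\text{ if }\boldsymbol v\text{ is non-decreasing.}\tag{2}
$$

*Proof of Lemma 1.* Clipping a non-decreasing vector to $[0,1]$ keeps it non-decreasing and does not increase its distance from $\boldsymbol y$. So $\boldsymbol u$ is closest to $\boldsymbol y$ among all non-decreasing vectors in $\mathbb R^n$.

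Fix $k$. Let $\boldsymbol u^t$ be obtained from $\boldsymbol u$ by subtracting $t$ from the first $k$ coordinates and adding $t$ to the others. Whenever $\boldsymbol u^t$ is non-decreasing,

$$
0\le\frac1n\|\boldsymbol y-\boldsymbol u^t\|^2-\frac1n\|\boldsymbol y-\boldsymbol u\|^2=2t\bigl(L_k(\boldsymbol y)-L_k(\boldsymbol u)\bigr)+t^2.\tag{3}
$$

Every $t>0$ is allowed. Dividing by $t$, letting $t\downarrow0$ and using (2), we obtain $L_k(\boldsymbol y)\ge L_k(\boldsymbol u)\ge\widehat{\mathrm{Err}}(\boldsymbol u)$.

For $k=k(\boldsymbol u)$, either $k\in\{0,n\}$ or $u_k\le\frac12<u_{k+1}$, so small negative $t$ are allowed too. Dividing (3) by $t$ and letting $t\uparrow0$ gives $L_k(\boldsymbol y)\le L_k(\boldsymbol u)=\widehat{\mathrm{Err}}(\boldsymbol u)$ for this $k$. ∎

*Proof of Theorem 1.* Since $f$ is increasing, $\boldsymbol\eta$ is almost surely non-decreasing. By Lemma 1 and (2),

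$$
\bigl|\widehat{\mathrm{Err}}(\boldsymbol u)-\widehat{\mathrm{Err}}(\boldsymbol\eta)\bigr|=\Bigl|\min_kL_k(\boldsymbol y)-\min_kL_k(\boldsymbol\eta)\Bigr|\le\max_k\bigl|L_k(\boldsymbol y)-L_k(\boldsymbol\eta)\bigr|.
$$

Given $x_1,\dots,x_n$, the order is fixed, and each $L_k(\boldsymbol y)$ is an average of $n$ independent $\{0,1\}$-valued variables whose expectation is $L_k(\boldsymbol\eta)$. By Hoeffding's inequality and a union bound, the maximum exceeds $t$ with probability at most $2(n+1)e^{-2nt^2}$.

Also, $\widehat{\mathrm{Err}}(\boldsymbol\eta)=\frac1n\sum_i\phi(\eta_i)$ is an average of i.i.d. variables in $[0,\frac12]$ with mean $\mathrm{Err}^*$. It therefore differs from $\mathrm{Err}^*$ by more than $t/2$ with probability at most $2e^{-2nt^2}$.

Choose $t$ so that $(2n+4)e^{-2nt^2}=\delta$. With probability at least $1-\delta$,

$$
\bigl|\widehat{\mathrm{Err}}(\boldsymbol u)-\mathrm{Err}^*\bigr|\le\frac32\sqrt{\frac{\log(2n+4)+\log(1/\delta)}{2n}}\le2\left(\frac1{n^{1/3}}+\sqrt{\frac{\log(1/\delta)}n}\right).
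$$

The last step uses $\log(2n+4)\le\log6+3\log(n^{1/3})\le3n^{1/3}$, together with $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $(3/2)^{3/2}<2$. ∎

**Remark 1 (Ties).** Any tie-breaking rule that ignores the hard labels works equally well, after conditioning on its randomness too. Some implementations instead force $\boldsymbol u$ to be constant on each group of tied $\tilde\eta_i$. In that case, let $k$ range only over the positions that split no group. Clipping and the perturbations $\boldsymbol u^t$ respect the extra constraint. The positions $k(\boldsymbol u)$ and $k(\boldsymbol\eta)$ used above, and $k_\tau$ used in Appendix C.1, split no group. The proofs therefore apply unchanged.

### B.2 Proof of Proposition 1

We use the mean–variance argument familiar from Scarf (1958). Condition on $x_i$, and put $a=|\eta_i-\frac12|$ and $v=\eta_i(1-\eta_i)/m$, the conditional variance of $\widehat\eta_i$. Two applications of Jensen's inequality give

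$$
a\le\mathbb E\bigl[\,|\widehat\eta_i-\tfrac12|\bigm|x_i\bigr]\le\sqrt{a^2+v}.
$$

Since $\phi(z)=\frac12-|z-\frac12|$, it follows that

$$
0\le\phi(\eta_i)-\mathbb E[\phi(\widehat\eta_i)\mid x_i]\le\sqrt{a^2+v}-a\le\min\Bigl\{\frac v{2a},\sqrt v\Bigr\}.
$$

Now use $\sqrt v\le1/(2\sqrt m)$, take expectations, and average over $i$. ∎

## C Supplementary for Section 3

### C.1 Proof of Theorem 2

To avoid the union bound over thresholds, we use the maximal form of Hoeffding's inequality, which is also due to Hoeffding (1963).

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent and centered, each confined to an interval of length $1$, and let $S_k=\sum_{i\le k}\xi_i$. For $r>0$, we have $\mathbb P(\max_{0\le k\le n}S_k\ge nr)\le e^{-2nr^2}$.*

*Proof.* Doob's maximal inequality for the non-negative submartingale $e^{4rS_k}$ bounds the probability by $e^{-4nr^2}\,\mathbb E[e^{4rS_n}]$. Hoeffding's lemma, $\mathbb E[e^{\lambda\xi_i}]\le e^{\lambda^2/8}$, bounds the last expectation by $e^{2nr^2}$. ∎

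*Proof of Theorem 2.* Note that $e^{-2nr^2}=\delta/4$. For the upper bound, let $k_\tau$ be the number of $i$ with $\tilde\eta_i\le\tau$. By Lemma 1,

$$
\widehat{\mathrm{Err}}(\boldsymbol u)\le L_{k_\tau}(\boldsymbol y)=\frac1n\sum_{i=1}^n\mathbb 1\bigl[y_i\ne\mathbb 1[\tilde\eta_i>\tau]\bigr].
$$

The summands are independent. By Hoeffding's inequality, their average exceeds $\mathrm{Err}^*+\Delta(\tau)+r$ with probability at most $\delta/4$.

For the lower bound, put $\xi_i=y_{(i)}-\eta_{(i)}$. Then

$$
L_k(\boldsymbol y)=L_k(\boldsymbol\eta)+\frac1n\sum_{i\le k}\xi_i-\frac1n\sum_{i>k}\xi_i.
$$

The inequality in (2) needs no monotonicity, so Lemma 1 gives

$$
\widehat{\mathrm{Err}}(\boldsymbol u)\ge\widehat{\mathrm{Err}}(\boldsymbol\eta)-\max_k\frac1n\sum_{i\le k}(-\xi_i)-\max_k\frac1n\sum_{i>k}\xi_i.
$$

By Assumption 1, the $\xi_i$ satisfy the hypotheses of Lemma 2 conditionally on $(x_i,\tilde\eta_i)_{i=1}^n$. Applying the lemma to $(-\xi_1,\dots,-\xi_n)$ and to $(\xi_n,\dots,\xi_1)$ shows that each maximum exceeds $r$ with probability at most $\delta/4$. Finally, Hoeffding's inequality shows that $\widehat{\mathrm{Err}}(\boldsymbol\eta)<\mathrm{Err}^*-r/2$ with probability at most $\delta/4$. Outside these four events, both bounds hold. ∎

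### C.2 Proofs for other results

*Proof of Corollaries 1 and 2.* Take $\tau=f(1/2)$, and let $D_i$ be the event that $\mathbb 1[\tilde\eta_i>\tau]\ne\mathbb 1[\eta_i>\frac12]$. Given $(x_i,\tilde\eta_i)$, the prediction $\mathbb 1[\tilde\eta_i>\tau]$ is wrong with probability $1-\phi(\eta_i)$ on $D_i$, and with probability $\phi(\eta_i)$ otherwise. Hence

$$
\Delta(\tau)=\frac1n\sum_{i=1}^n\mathbb E\bigl[\,|2\eta_i-1|\,\mathbb 1[D_i]\,\bigr].
$$

Since $f$ is increasing, $\eta_i>\frac12$ is equivalent to $f(\eta_i)>\tau$. In Corollary 1, each $D_i$ is therefore a null event and $\Delta(\tau)=0$.

In Corollary 2, the level $\tau$ lies between $f(\eta_i)$ and $f(\eta_i)+\epsilon_i$ on $D_i$. On that event, (1) gives $c\,|\eta_i-\frac12|\le|f(\eta_i)-\tau|\le|\epsilon_i|$. As $\mathbb E|\epsilon_i|\le\sigma$, we get $\Delta(\tau)\le2\sigma/c$. Both corollaries now follow from Theorem 2. ∎

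*Proof of Proposition 2.* We use Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). Let $\gamma=1/(4\sqrt n)$, $p_0=\frac12$ and $p_1=\frac12-\gamma$. In model $j\in\{0,1\}$, take $\eta\equiv p_j$ and $f(z)=(1+z-p_j)/2$. Then $\mathrm{Err}^*=p_j$, every $\tilde\eta_i$ equals $\frac12$, and the hard labels have law $Q_j=\mathrm{Bernoulli}(p_j)^{\otimes n}$.

The likelihood ratio $R=dQ_1/dQ_0$ satisfies $\mathbb E_{Q_0}[R^2]=(1+4\gamma^2)^n\le e^{1/4}$. By the Cauchy–Schwarz inequality, the total variation distance obeys

$$
\mathrm{TV}(Q_0,Q_1)=\tfrac12\,\mathbb E_{Q_0}|R-1|\le\tfrac12\sqrt{e^{1/4}-1}<\tfrac13.
$$

The events $A_j=\{|T-p_j|<\gamma/2\}$ are disjoint, so $Q_0(A_0)+Q_1(A_1)\le1+\mathrm{TV}(Q_0,Q_1)<\frac43$. Thus $Q_j(A_j)<\frac23$ for some $j$, as claimed. ∎
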